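# THE CROSS-ENTROPY METHOD WITH A SCORE BONUS APPROACHES THE MESSAGE-PASSING THRESHOLD OF ZERO-FIELD ISING SPIN GLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how good a solution the Cross-Entropy (CE) method with Bernoulli sampling can guarantee on a rugged binary landscape. The method is changed in one respect: before the elite samples are selected, a linear bonus computed from the current sampling probabilities is added to their objective values. For every mixed $p$-spin glass of finite degree without external field, and every $\varepsilon>0$, we construct a bonus, independent of the couplings, with which the method comes within $\varepsilon n$ of the value reached by optimally tuned message passing. This holds with probability tending to one as the dimension $n$ grows. It requires a small gain of order $n^{-1/2}$, any fixed sample size of at least two, and $O(n)$ function evaluations. For the Sherrington–Kirkpatrick model the guaranteed value exceeds $0.7627n$, while the optimum is numerically $0.7632n$.

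## 1 INTRODUCTION

Let $H$ be a function of $n$ binary variables that is available only through its values, and suppose that we seek

$$x^*\in\arg\max_{x\in\mathbb X}H(x),\qquad \mathbb X=\{-1,1\}^n. \tag{1}$$

The CE method (Rubinstein and Kroese 2004) draws candidates with independent coordinates and moves the coordinate means toward the average of the best candidates. The maximum cut problem was one of its early successes (Rubinstein 2002). Hu and Hu (2009) recognized the update as a stochastic approximation of gradient ascent, and offered this as the reason why CE succeeds on hard, unstructured problems. Gradient ascent may stop at any local optimum, however, so the quality of the result remains to be explained.

Earlier theory does not settle this question. Hu and Hu (2009) and Hu et al. (2012) describe the limits of the method through a differential equation, with sample sizes that tend to infinity; see also Ollivier et al. (2017). Costa et al. (2007) and Wu and Kolonko (2014) give conditions under which an optimum is eventually sampled. Running-time bounds for related algorithms mostly concern highly structured functions (Krejca and Witt 2020), and a recent analysis of Gaussian sampling treats convex quadratics (Kimura and Akimoto 2026).

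We study the standard model of a rugged binary landscape, the mixed $p$-spin glass without external field:

$$H(x)=\sum_{p=2}^{\bar p}\frac{\gamma_p}{n^{(p-1)/2}}\sum_{i_1,\dots,i_p\ \text{distinct}}J_{i_1\dots i_p}\,x_{i_1}\cdots x_{i_p},\qquad \xi(q)=\sum_{p=2}^{\bar p}\gamma_p^2q^p. \tag{2}$$

The couplings $J$ are independent standard normal variables, and $\gamma_{\bar p}\ne0$. The case $\xi(q)=q^2/2$ is the Sherrington–Kirkpatrick (SK) model.

Our benchmark is defined as follows. Let $B$ be a Brownian motion. A *control* is a nonnegative, square-integrable, progressively measurable process $(\sigma_t)_{0\le t\le1}$. With $Z_t=\int_0^t\sigma_s\,dB_s$, put

$$V(\sigma)=\int_0^1\sqrt{\xi''(EZ_t^2)\,E\sigma_t^2}\;E\sigma_t\,dt,\qquad \mathcal E(\xi)=\sup\{V(\sigma):|Z_1|\le1\}. \tag{3}$$

When time is normalized by $E\sigma_t^2=1$, this is the control problem that describes the message-passing algorithms of Montanari (2019) and El Alaoui et al. (2021). We call $\mathcal E(\xi)$ the *message-passing threshold*. We know of no polynomial-time algorithm that exceeds it.

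Three published facts show its significance, although our proofs do not use them. Let ALG be the infimum of the extended Parisi functional. Whenever this infimum is attained, El Alaoui et al. (2021) give a control of value ALG. Under their no-overlap-gap condition it is attained and equals the limit of $\max H/n$. For even $\xi$, no algorithm with dimension-free Lipschitz dependence on the couplings exceeds ALG (Huang and Sellke 2025).

Our main result, Theorem 2, is that CE reaches $(\mathcal E(\xi)-\varepsilon)n$ on (2) with $O(n)$ evaluations, provided that the gain is a small multiple of $n^{-1/2}$ and a suitable linear bonus is added to the scores. The method never sees a coupling or a derivative of $H$, and two candidates per iteration suffice. The bonus depends on $\xi$ and $\varepsilon$. We make no claim about CE without it.

The bonus is the gradient of a function $R_t$ of the coordinate means, which is gradually withdrawn. We choose $R_t$ so that a dichotomy holds at every point: either the withdrawal costs almost nothing, or the Hessian of $H+R_t$ has order $n$ positive eigenvalues. In the second case the Monte-Carlo noise, which Hu and Hu suppress by increasing the sample size, is amplified and pays for the withdrawal.

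Several ideas have antecedents. Subag (2021) optimized spherical spin glasses by following top eigenvectors of the Hessian. The closest work is that of Jekel et al. (2025), who do so for the SK model using a potential related to the generalized TAP correction (Chen et al. 2023) and the spectrum of a Wigner matrix plus a diagonal matrix. Those algorithms compute their steps from the Hessian. Here the steps are those of CE, so the landscape must be controlled wherever the iterates may go. Escape from unstable points by noise goes back to Pemantle (1990), and was used for spherical spin glasses by Sellke (2024). We also use the "improve or localize" principle of Jin et al. (2021).

Section 2 states the algorithm and derives its gradient form. Section 3 proves a performance bound for deterministic objectives, and Section 4 constructs the bonus for spin glasses. Noisy evaluations are treated in Section 5, examples follow in Section 6, and Section 7 concludes.

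## 2 THE CE METHOD WITH A BONUS AND ITS GRADIENT ITERATION

For vectors, $u\cdot v$ and $|u|$ are the Euclidean product and norm. Their normalized versions are $\langle u,v\rangle=u\cdot v/n$ and $\|u\|_p=(n^{-1}\sum_i|u_i|^p)^{1/p}$, with $\|u\|=\|u\|_2$. We apply $\|\cdot\|_p$ to a diagonal matrix by identifying it with its diagonal. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $|\cdot|_F$.

For $m\in[-1,1]^n$, let $f_m$ be the product distribution on $\mathbb X$ with mean $m$. Its covariance matrix is $D(m)=\mathrm{diag}(1-m_i^2)$. We write $q(m)=\|m\|^2$, and extend $H$ multilinearly, so that $H(m)=E_mH(X)$. A *bonus* is a smooth function $R_t(m)$ on $[0,1]\times[-1,1]^n$, and we set $G_t=H+R_t$.

**Algorithm 1: CE with a Score Bonus**

1. *Fix integers $1\le N_e<N$ and constants $a,\beta,\eta\in(0,1)$. Put $\alpha=a/\sqrt n$, $K=\lceil\beta/\alpha^2\rceil$ and $t_k=k/K$. Start from $m_0=0$ and $k=0$.*
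2. *Draw $X^1,\dots,X^N$ independently from $f_{m_k}$. Give $X^j$ the score $H(X^j)+\nabla R_{t_k}(m_k)\cdot X^j$.*
3. *Let $\bar X_k$ be the average of the $N_e$ candidates with the highest scores, breaking ties at random. Put $m_{k+1}=(1-\alpha)m_k+\alpha\bar X_k$.*
4. *Increase $k$ by one. If $k=K$ or $q(m_k)>1-\eta$, put $\nu=k$ and return a draw $\widehat X$ from $f_{m_\nu}$. Otherwise return to Step 2.*

For $R=0$ this is the usual smoothed CE method. If $R$ were $T$ times the entropy of $f_m$, candidates would be ranked by $e^{H(x)/T}/f_m(x)$, the likelihood-ratio weight used by Hu et al. (2007). The bonus may thus be viewed as a generalized entropy.

The constants $L,\delta>0$ below do not depend on $n$.

**Assumption A1.** *For $\Psi=H$ and for $\Psi=R_t$, and all $m,m'\in[-1,1]^n$, we have $\|\nabla\Psi(m)\|\le L$, $\|\nabla^2\Psi(m)\|_{\rm op}\le L$ and*

$$\|\nabla\Psi(m')-\nabla\Psi(m)-\nabla^2\Psi(m)(m'-m)\|_1\le L\|m'-m\|^2.$$

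*Moreover, $|\partial_tR_t|/n$, $|\partial_t^2R_t|/n$ and $\|\partial_t\nabla R_t\|$ are at most $L$.*

**Assumption A2.** *If $q(m)\le1-\eta$, then $\sum_i(1-m_i^2)\,\mathrm{Var}_m(\partial_iH(X))\ge\delta n$.*

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $a$. Let $\mathscr F_k$ be the history up to the computation of $m_k$. Write $D_k=D(m_k)$ and $g_k=\nabla G_{t_k}(m_k)$.

The first lemma shows that in high dimension the gradient interpretation holds with a fixed sample size.

**Lemma 2.1.** *Under A1 and A2, for $k<\nu$,*

$$E[\bar X_k-m_k\mid\mathscr F_k]=n^{-1/2}(\kappa_k\tilde D_kg_k+r_k),$$

*where $c\le\kappa_k\le C$, the matrix $\tilde D_k$ is diagonal with entries in $[0,C]$, and $\|\tilde D_k-D_k\|+\|r_k\|\le Cn^{-1/8}$.*

*Proof.* Drop the index $k$ and let $X\sim f_m$. For a function $\phi$ on $\mathbb X$, let $\partial_i\phi$ be half the difference of its values at $x_i=1$ and $x_i=-1$. We use the elementary relations

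$$E[\phi(X)(X_i-m_i)]=D_{ii}\,E\,\partial_i\phi,\qquad \mathrm{Var}\,\phi\le\sum_iE(\partial_i\phi)^2. \tag{4}$$

Let $Y$ be the score of $X$ divided by $\sqrt n$. Then

$$\partial_iY=n^{-1/2}g_i+e_i,\qquad e_i=n^{-1/2}\big(\partial_iH(X)-\partial_iH(m)\big).$$

The variable $e_i$ is centered and does not depend on $X_i$, and $\partial_je_i=n^{-1/2}\partial_{ij}H(X)$. By A1, $\sum_i(\partial_iY)^2\le C$ and $|e|\le C$. Applying (4) to $Y$, to $u\cdot e$ and to $e_i^2$ gives

$$\mathrm{Var}\,Y\le C,\qquad E(u\cdot e)^2\le C|u|^2/n,\qquad Ee_i^4\le C/n^2. \tag{5}$$

For the last bound we used $|\partial_j(e_i^2)|\le2|\partial_je_i|(|e_i|+|\partial_je_i|)$. In particular, $E\max_i|e_i|\le Cn^{-1/4}$.

*Step 1: the score is spread out.* We use a discrete form of the integration-by-parts bound on a density. Put

$$S=\sum_i(X_i-m_i)e_i,\qquad \Upsilon=\sum_iD_{ii}e_i\,\partial_iY=n^{-1/2}Dg\cdot e+e\cdot De.$$

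By (4),

$$ES^2=\sum_iD_{ii}Ee_i^2+\sum_{i\ne j}D_{ii}D_{jj}E[\partial_je_i\,\partial_ie_j]\le C.$$

By A2, $E\Upsilon\ge\delta$. Since

$$\sum_j\big(\partial_j(e\cdot De)\big)^2\le\frac8n|\nabla^2H(X)De|^2+8\sum_j|\partial_je|^4\le\frac Cn,$$

relations (4) and (5) give $\mathrm{Var}\,\Upsilon\le C/n$.

For smooth $\psi$ we have $E[\psi(Y)S]=\sum_iD_{ii}E[e_i\,\partial_i\psi(Y)]$ and $|\partial_i\psi(Y)-\psi'(Y)\partial_iY|\le\|\psi''\|_\infty(\partial_iY)^2$. Therefore

$$|E\psi'(Y)|\le C\big(\|\psi\|_\infty+n^{-1/2}\|\psi'\|_\infty+n^{-1/4}\|\psi''\|_\infty\big).$$

Let $h=n^{-1/8}$, and let $\psi'$ be a bump of height one and width of order $h$. It follows that $Y$ falls in any interval of length $h$ with probability at most $Ch$.

*Step 2: smoothing the selection.* Let $\Pi$ be the distribution function of $Y$. Take a smooth probability density that is supported on $[-2,2]$ and positive on $[-1,1]$, rescale it by $h$, and let $\tilde\Pi$ be its convolution with $\Pi$. Step 1 gives

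$$\|\tilde\Pi-\Pi\|_\infty\le Ch,\qquad 0\le\tilde\Pi'\le C,\qquad |\tilde\Pi''|\le C/h.$$

Let $w$ be the distribution function of the Beta$(N-N_e,N_e)$ law. A candidate with normalized score $y$ is elite with probability between $w(\Pi(y-))$ and $w(\Pi(y))$. Put $\psi=(N/N_e)\,w\circ\tilde\Pi$. By Bessel's inequality,

$$\big|E[\bar X-m]-E[\psi(Y)(X-m)]\big|\le Ch.$$

By the mean value theorem, $\partial_i\psi(Y)=b_i\,\partial_iY$, where $0\le b_i\le C$ and $|b_i-\psi'(Y)|\le C|\partial_iY|/h$. Hence

$$E[\psi(Y)(X_i-m_i)]=D_{ii}\Big(n^{-1/2}g_i\,Eb_i+E[\psi'(Y)e_i]+E[(b_i-\psi'(Y))e_i]\Big).$$

By (5) and the Cauchy–Schwarz inequality, the last two terms form vectors of Euclidean norm at most $C/(h\sqrt n)$. Set $\kappa=E\psi'(Y)\le C$ and $\tilde D_{ii}=D_{ii}Eb_i/\kappa$. Since $\sum_i(Eb_i-\kappa)^2\le C/h^2$, it only remains to bound $\kappa$ below.

The interval on which $1/4\le\tilde\Pi\le3/4$ has length at most $C$, by Chebyshev's inequality. It contains $Y$ with probability at least $1/4$. Cut it into at most $C/h$ cells of length at most $h$, with probabilities $p_j$. On cell $j$ we have $\psi'\ge cp_j/h$. Thus $\kappa\ge(c/h)\sum_jp_j^2\ge c$. □

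The method is therefore the stochastic approximation

$$m_{k+1}=m_k+\frac an\big(\kappa_k\tilde D_kg_k+r_k\big)+d_k,\qquad d_k=\alpha\big(\bar X_k-E[\bar X_k\mid\mathscr F_k]\big). \tag{6}$$

We put $d_k=0$ for $k\ge\nu$.

## 3 A PERFORMANCE BOUND FOR THE MONTE-CARLO ALGORITHM

For a symmetric matrix $A$, let

$$\mathrm{pos}(A)=\frac1n\max_{0\preceq Q\preceq I}\mathrm{tr}(QA)$$

be the sum of its positive eigenvalues divided by $n$. This function is convex, and it is $n^{-1/2}$-Lipschitz in the Frobenius norm. We add two conditions, in which $\varepsilon>0$ does not depend on $n$.

**Assumptions:**

**A3.** *For every $t$ and every $m$ with $q(m)\le1-\eta$,*

$$\partial_tR_t(m)\ge-\varepsilon n\qquad\text{or}\qquad \mathrm{pos}\big(D(m)^{1/2}\,\nabla^2G_t(m)\,D(m)^{1/2}\big)\ge\delta.$$

**A4.** *$R_1=0$, and $R_t(m)\le Ln(1-q(m))$ for all $t$ and $m$.*

The symbol $o_P(1)$ refers to $n\to\infty$ with all other parameters fixed. We first record the properties of the noise.

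**Lemma 3.1.** *Let $k_0$ be a stopping time and $U_k=d_{k_0}+\dots+d_{k_0+k-1}$. Let the vector $u$ and the $n\times n$ matrix $Q$ be $\mathscr F_{k_0}$-measurable, with $\|Q\|_{\rm op}\le C$. Then, uniformly in $k$:*

*(a) $E\langle u,U_k\rangle^2\le C\,E\|u\|^2/n$.*

*(b) $\|QU_k\|^2=\dfrac{\alpha^2}{N_en}\sum_j\mathrm{tr}(QD_jQ^T)+o_P(1)$, where the sum is over $k_0\le j<\min(k_0+k,\nu)$.*

*(c) $\|QU_k\|_4\le C\alpha\sqrt k+o_P(1)$.*

*Proof.* For $\mathscr F_k$-measurable $v$, we have $|v\cdot(\bar X_k-m_k)|\le\max_j|v\cdot(X^j-m_k)|$. Hoeffding's inequality gives

$$E\big[|v\cdot d_k|^p\mid\mathscr F_k\big]\le C_p(\alpha|v|)^p, \tag{7}$$

and also $|E[\bar X_k-m_k\mid\mathscr F_k]|\le C$. Since $K\alpha^2\le2$, part (a) follows.

If $\bar X$ is the average of a fixed set of $N_e$ candidates, then $|Q(\bar X-m_k)|^2$ has conditional mean $\mathrm{tr}(QD_kQ^T)/N_e$ and variance $O(n)$. The elite set is one of a bounded number of such sets. Hence, for $k_0\le k<\nu$,

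$$E\big[|Qd_k|^2\mid\mathscr F_k\big]=\alpha^2\big(\mathrm{tr}(QD_kQ^T)/N_e+O(\sqrt n)\big).$$

By (7), the $O(n)$ increments of $\|QU_k\|^2$ have second moments $O(n^{-2})$. Doob's inequality gives (b).

For (c), apply $(x+y)^4\le x^4+4x^3y+8x^2y^2+3y^4$ in each coordinate, with $x=QU_k$ and $y=Qd_{k_0+k}$, and average over coordinates. The resulting upper bound on the increment of $\|QU_k\|_4^4$ has conditional mean at most $C\alpha^2\|QU_k\|^2+C\alpha^4$. Its second moment is $O(n^{-2})$, by (7) and Burkholder's inequality for the coordinates of $QU_k$. Now use Doob's inequality and (b). □

Put $\Gamma_k=\langle g_k,\tilde D_kg_k\rangle$ and $\ell=\lceil n/a\rceil$. Call an iteration $k<\nu$ *costly* if $\partial_tR_{t_k}(m_k)<-\varepsilon n$. The next lemma says that after a costly iteration the gradient cannot stay small.

**Lemma 3.2.** *Assume A1–A3 and let $\Lambda\ge1$. There are an integer $\tau$ and $a_0>0$ such that, for each fixed $a\le a_0$ and any stopping time $k_0$, the following event has probability tending to zero: $k_0$ is costly, $k_0+\tau\ell\le\nu$, and*

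$$\Gamma_{k_0}\le\Lambda a,\qquad \frac1{\tau\ell}\sum_{k=k_0}^{k_0+\tau\ell-1}\Gamma_k\le\Lambda a.$$

*Proof.* Renumber the iterations so that $k_0=0$. We derive a contradiction on the stated event, outside a set of vanishing probability. Constants may depend on $\Lambda$ and $\beta$, but not on $\tau$ or $a$. We take $\tau$ large and then $a$ small.

*Step 1: linearization.* Let $\Delta_k=m_k-m_0$ for $k\le\tau\ell$. By (6), the bound on the average of $\Gamma_k$, and Lemma 3.1(b),

$$\|\Delta_k\|\le C\tau\sqrt a.$$

Define

$$A=\nabla^2G_{t_0}(m_0),\qquad S_k=\tilde D_k^{1/2},\qquad T=S_0AS_0,\qquad z_k=S_0(g_0+A\Delta_k).$$

Since $\|S_0g_0\|^2=\Gamma_0$ and $|t_k-t_0|\le C\tau a$, both $\|z_k\|$ and $\|S_0g_k\|$ are at most $C\tau\sqrt a$. We have $\tilde D_kg_k=S_0z_k+v_k$, where

$$v_k=\tilde D_0(g_k-g_0-A\Delta_k)+(S_k-S_0)(S_kg_k+S_0g_k).$$

By A1, the first term has $\|\cdot\|_1$ norm at most $C\tau^2a$ and $\|\cdot\|_2$ norm at most $C\tau\sqrt a$. By interpolation, its $\|\cdot\|_{4/3}$ norm is at most $C\tau^2a^{3/4}$. For the second term, use Hölder's inequality and

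$$\|S_k-S_0\|_4^2\le\|\tilde D_k-\tilde D_0\|\le C\tau\sqrt a.$$

With $h_k=a\kappa_k/n$, we obtain

$$\sum_{k<\tau\ell}h_k\|v_k\|_{4/3}\le C\tau^3a^{3/4}, \tag{8}$$

$$z_{k+1}=z_k+h_kTz_k+S_0A\Big(h_kv_k+\frac anr_k+d_k\Big). \tag{9}$$

*Step 2: a test vector made of noise.* By A3 and Lemma 2.1, $\mathrm{pos}(T)\ge\delta/2$. So at least $cn$ eigenvalues of $T$ lie in $[\delta/4,C]$. Some interval $[\lambda,\lambda+\tau^{-6}]$ with $\delta/4\le\lambda\le C$ contains at least $c\tau^{-6}n$ of them. Let $P$ be its spectral projection, and put

$$Q=PS_0A,\qquad \zeta_k=QU_k,\qquad \zeta=\zeta_\ell.$$

We have $\mathrm{tr}(Q\tilde D_0Q^T)=\mathrm{tr}(PT^2)\ge c\tau^{-6}n$. Replacing $\tilde D_0$ by $D_j$ changes this trace by at most $C\tau\sqrt a\,n$. For small $a$, Lemma 3.1(b) and (c) therefore give

$$\|\zeta\|^2\ge c\tau^{-6}a,\qquad \|Q^T\zeta\|_4\le C\sqrt a. \tag{10}$$

*Step 3: growth.* Let $y_k=\langle\zeta,z_k\rangle$. Since $P\zeta=\zeta$, we have $\|T\zeta-\lambda\zeta\|\le\tau^{-6}\|\zeta\|$ and $\langle\zeta,S_0Av\rangle=\langle Q^T\zeta,v\rangle$ for every $v$. By Lemma 3.1(a), $y_0=o_P(1)$. Summing (9) gives

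$$y_k=\Sigma_k+\langle\zeta,\zeta_k\rangle+\epsilon_k,\qquad \Sigma_k=\lambda\sum_{j<k}h_jy_j.$$

By (8) and (10), for small $a$,

$$|\epsilon_k|\le C\tau^{-4}\sqrt a\,\|\zeta\|+C\tau^3a^{5/4}\le\frac C\tau\|\zeta\|^2.$$

Put $\pi_k=\prod_{j<k}(1+\lambda h_j)$. Solving the recursion for $\Sigma_k$ yields

$$\frac{\Sigma_{\tau\ell}}{\pi_{\tau\ell}}=\sum_{j<\tau\ell}\Big(\frac1{\pi_j}-\frac1{\pi_{j+1}}\Big)\big(\langle\zeta,\zeta_j\rangle+\epsilon_j\big).$$

The weights are positive, each is $O(1/n)$, and their sum is at most one. Since $\pi_\ell\le C$ and $\pi_{\tau\ell}\ge e^{c\tau}$, the weights with $j\ge\ell$ sum to at least $c$.

By Lemma 3.1(a), applied from time $\min(j,\ell)$, the difference $\langle\zeta,\zeta_j\rangle-\|\zeta_{\min(j,\ell)}\|^2$ has second moment $O(1/n)$. The weighted sum of these differences is thus $o_P(1)$. For large $\tau$ we conclude that

$$\Sigma_{\tau\ell}\ge ce^{c\tau}\|\zeta\|^2.$$

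On the other hand, $|y_j|\le C\tau\sqrt a\,\|\zeta\|$. By (10),

$$\Sigma_{\tau\ell}\le C\tau^2\sqrt a\,\|\zeta\|\le C\tau^5\|\zeta\|^2.$$

The two bounds are incompatible when $\tau$ is large. □

We can now show that the algorithm converts the initial value of the bonus into objective value.

**Theorem 1.** *Fix $L,\delta,\varepsilon,\beta,\eta,N$ and $N_e$. There is $a_0>0$ such that the following holds for each fixed $a\le a_0$. For any sequence of pairs $(H,R)$ satisfying A1–A4, with probability tending to one,*

$$H(\widehat X)\ge H(0)+R_0(0)-(3\varepsilon+4L\beta+L\eta)\,n.$$

*Proof.* We have $\|m_{k+1}-m_k\|\le2\alpha$ and $\|\nabla^2G_t\|_{\rm op}\le2L$. By (7), $\sum_k\langle g_k,d_k\rangle=o_P(1)$. Taylor's formula, A1 and (6) give

$$\frac{G_{t_\nu}(m_\nu)-G_0(0)}n\ge\sum_{k<\nu}\Big(\frac{c_0a}n\Gamma_k+\frac{\partial_tR_{t_k}(m_k)}{Kn}\Big)-4L\beta-o_P(1), \tag{11}$$

where $c_0$ is the lower bound on $\kappa_k$. Over iterations that are not costly, the terms containing $\partial_tR$ sum to at least $-\varepsilon$. At a costly iteration this term is at least $-La^2/(\beta n)$.

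Apply Lemma 3.2 with $\Lambda=\max\{1,L/(c_0\beta)\}$. At the first costly iteration with $\Gamma_k\le\Lambda a$, open a window of $\tau\ell$ iterations. After it closes, repeat the procedure. The number of windows is bounded independently of $n$. So, with probability tending to one, the average of $\Gamma_k$ exceeds $\Lambda a$ on every window completed by time $\nu$. Every costly iteration outside the windows also has $\Gamma_k>\Lambda a$.

By the choice of $\Lambda$, the terms containing $\Gamma_k$ in (11) pay for all these costly iterations. At most one window is incomplete, and it loses at most $2L\tau a/\beta\le\varepsilon$ when $a$ is small. The right side of (11) is therefore at least $-2\varepsilon-4L\beta-o_P(1)$.

By A4 and the stopping rule, $R_{t_\nu}(m_\nu)\le L\eta n$. Finally, (4) gives $\mathrm{Var}_mH(X)\le L^2n$, so $H(\widehat X)/n=H(m_\nu)/n+o_P(1)$. □

## 4 THE THRESHOLD FOR SPIN GLASSES

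In this section $H$ is either the model (2) or the *sign model*

$$H(x)=n^{-1/2}\sum_{i<j}J_{ij}x_ix_j,$$

with independent uniform $J_{ij}\in\{-1,1\}$. For the sign model we put $\xi(q)=q^2/2$ and $\bar p=2$.

**Lemma 4.1.** *There is $L$, and for every $\eta$ there is $\delta>0$, such that with probability tending to one $H$ satisfies A2 and its part of A1, and $\|\nabla^2H(m)-\nabla^2H(m')\|_{\rm op}\le L\|m-m'\|$ on $[-1,1]^n$.*

*Proof.* For Euclidean unit vectors $u^1,\dots,u^p$, the sum $\sum J_{i_1\dots i_p}u^1_{i_1}\cdots u^p_{i_p}$ is sub-Gaussian with variance proxy at most one. A union bound over nets of size $e^{Cn}$ shows that its supremum is at most $C\sqrt n$ with probability tending to one. On the cube, the $j$th derivative of $H$ then has norm at most $Cn^{1-j/2}$ as a multilinear form. The cases $j=1,2,3$ give all claims except A2.

Let $H_S$ be the coefficient of $\prod_{i\in S}x_i$ in $H$. Expand $H$ in the orthogonal products $\prod_{i\in S}(X_i-m_i)$. The top-degree coefficients do not change, so the sum in A2 is at least

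$$\sum_{|S|=\bar p}H_S^2\prod_{i\in S}(1-m_i^2).$$

If $q(m)\le1-\eta$, the set $I=\{i:1-m_i^2\ge\eta/2\}$ has at least $\eta n/2$ elements. For any fixed set $I$ of this size or larger, the sum of $H_S^2$ over $S\subseteq I$ with $|S|=\bar p$ is at least $cn$, except with probability $e^{-cn^2}$. A union bound over $I$ proves A2. □

The next lemma is a criterion for instability that holds simultaneously at all points of the cube.

**Lemma 4.2.** *For all $L,\varepsilon>0$ there is $\delta>0$ such that the following holds with probability tending to one. Whenever $m\in[-1,1]^n$, $|\lambda_i|\le L$, $0\le\sigma_i\le L(1-m_i^2)$ and*

$$\frac1n\sum_i\sigma_i^2\lambda_i\le2\sqrt{\xi''(q(m))}\,\|\sigma\|_2\|\sigma\|_1-\varepsilon, \tag{12}$$

*we have $\mathrm{pos}\big(D(m)^{1/2}(\nabla^2H(m)-\mathrm{diag}\,\lambda)D(m)^{1/2}\big)\ge\delta$.*

*Proof.* Let $I=\{i:1-m_i^2\ge d\}$. If $d=d(L,\varepsilon,\xi)$ is small, (12) remains true with $\varepsilon/2$ after $\sigma_i$ is replaced by zero outside $I$. Let $A=\nabla^2H(m)-\mathrm{diag}\,\lambda$, and let $A_I$ be its principal submatrix on $I$, padded with zeros. The definition of pos gives

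$$\mathrm{pos}(D^{1/2}AD^{1/2})\ge d\cdot\mathrm{pos}(A_I).$$

*Step 1: the expectation.* We claim that $E\,\mathrm{pos}(A_I)\ge c$ for all large $n$ and all deterministic $(m,\lambda,\sigma)$ as above.

For fixed $m$,

$$\nabla^2H(m)=\sqrt{\xi''(q(m))}\,W+W',$$

where $W$ is a Wigner matrix with off-diagonal variance $1/n$ and $E|W'|_F^2\le C$. This is immediate for the sign model. In (2), restoring the terms with repeated indices changes diagonal entries of the Hessian by variables of variance $O(1/n)$, and other entries by variables of variance $O(1/n^2)$. The restored field has covariance $n\xi(\langle x,x'\rangle)$. Its Hessian on $m^\perp$ is therefore $\sqrt{\xi''(q(m))}$ times a Gaussian Wigner matrix, and the remaining row and column have entries of variance $O(1/n)$. In either case $W'$ changes $E\,\mathrm{pos}(A_I)$ by $O(n^{-1/2})$.

Suppose the claim fails. Pass to a subsequence along which $E\,\mathrm{pos}(A_I)\to0$, $\sqrt{\xi''(q(m))}\to b$, and $n^{-1}\sum_{i\in I}\delta_{(\lambda_i,\sigma_i)}$ converges weakly to a measure $\mu$. Then

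$$\int\sigma^2\lambda\,d\mu\le2b\Big(\int\sigma^2d\mu\Big)^{1/2}\int\sigma\,d\mu-\frac\varepsilon2, \tag{13}$$

so $\mu\ne0$. Give mass $1/n$ to each eigenvalue of the submatrix. By the theorem of Pastur (1972) on a Wigner matrix plus a diagonal matrix, this spectral measure converges to a measure $\pi$ whose transform $s(z)=\int(z-x)^{-1}d\pi(x)$ satisfies

$$s(z)=\int\chi(z,\lambda)\,d\mu,\qquad \chi(z,\lambda)=\frac1{z+\lambda-b^2s(z)},\qquad \mathrm{Im}\,z>0.$$

Our supposition implies that $\pi$ is supported on $(-\infty,0]$.

For each $\lambda$, the function $\chi(\cdot,\lambda)$ maps the upper half-plane into the lower one and is asymptotic to $1/z$. It is therefore the transform of a probability measure $\pi_\lambda$, and $\pi=\int\pi_\lambda\,d\mu$. So $\mu$-almost every $\pi_\lambda$ is supported on $(-\infty,0]$. For real $z>0$ it follows that $\chi>0$ and $\lambda+z=1/\chi+b^2\int\chi\,d\mu$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities give

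$$\int\sigma^2(\lambda+z)\,d\mu=\int\frac{\sigma^2}\chi\,d\mu+b^2\int\sigma^2d\mu\int\chi\,d\mu\ \ge\ 2b\Big(\int\sigma^2d\mu\Big)^{1/2}\int\sigma\,d\mu.$$

Letting $z\downarrow0$ contradicts (13).

*Step 2: uniformity.* For fixed $(m,\lambda,I)$, the quantity $\mathrm{pos}(A_I)$ is a convex function of the couplings with Euclidean Lipschitz constant $C/n$. Apply Gaussian concentration, or Talagrand's inequality for signs, as in Guionnet and Zeitouni (2000). The quantity is at least half its mean, except with probability $e^{-cn^2}$.

For each of the $2^n$ sets $I$, take a $\|\cdot\|$-net of small fixed mesh in the set of admissible pairs $(m,\lambda)$. It has at most $e^{Cn}$ points, so a union bound applies. By Lemma 4.1, $\mathrm{pos}(A_I)$ is $C$-Lipschitz in $(m,\lambda)$ for this norm, which extends the bound to all admissible pairs. □

We next reduce (3) to smooth feedback controls.

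**Lemma 4.3.** *For every $\varepsilon>0$ there is a smooth function $\sigma:[0,1]\times\Re\to[0,\infty)$, even in $x$ and zero for $|x|\ge1$, with the following property. If $dZ_t=\sigma(t,Z_t)\,dB_t$ and $Z_0=0$, then the control $\sigma(t,Z_t)$ has value at least $\mathcal E(\xi)-\varepsilon$.*

*Proof.* Since $EZ_t^2=\int_0^tE\sigma_s^2\,ds$, the functional $V$ is uniformly continuous on bounded subsets of $L^2(dt\times dP)$.

Take a nearly optimal control in (3) and a small $h>0$. Approximate the control in $L^2$ by a bounded nonnegative step process that vanishes on its first interval. Multiply the resulting martingale by an independent sign, and add a small multiple of an independent Brownian motion. We obtain a symmetric martingale $Z'$ whose volatility $\sigma'$ is bounded above and away from zero. We can arrange that $\sigma'$ is within $h$ of the original control in $L^2$, and that $E(|Z'_1|-1)_+^2\le h^4$.

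Put

$$\hat\sigma(t,x)^2=E\big[(\sigma_t')^2\mid Z_t'=x\big].$$

This function is bounded and even in $x$. It is constant on the first interval, and the added Gaussian component makes it locally Lipschitz in $x$, uniformly in $t$. By the mimicking theorem of Gyöngy (1986), the solution of $dZ=\hat\sigma(t,Z)\,dB$, $Z_0=0$, has the same one-dimensional marginals as $Z'$. The second moment of the volatility is unchanged, and by Jensen's inequality its first moment does not decrease. Hence $V$ does not decrease.

By Doob's inequality, $|Z|$ reaches $1+h$ with probability at most $h^2$. Multiply $\hat\sigma$ by a smooth even cutoff that equals one for $|x|\le1+h$ and zero for $|x|\ge1+2h$. The old and new solutions agree until the hitting time. After it, each has expected quadratic variation at most its value of $E[Z_1^2;\text{hit}]$, which is $O(h^2)$. So the control changes by $O(h)$ in $L^2$.

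Divide the process by $1+3h$. Its coefficient is now bounded, uniformly Lipschitz in $x$, and supported in a compact subset of $(-1,1)$. Mollifying this coefficient changes the control arbitrarily little in $L^2$, by the standard stability estimate for Lipschitz equations. Taking $h$ small completes the proof. □

Fix $\varepsilon$ and the function $\sigma$ of Lemma 4.3. For $t\le s$ and $|x|\le1$, start the diffusion from $Z_t=x$ and define

$$u_{t,s}(x)=E\big(Z_s^2,\ \sigma(s,Z_s),\ \sigma(s,Z_s)^2\big)\in\Re^3,\qquad \bar u_{t,s}(m)=\frac1n\sum_iu_{t,s}(m_i).$$

Our bonus is

$$R_t(m)=n\int_t^1F\big(\bar u_{t,s}(m)\big)\,ds,\qquad F(u_0,u_1,u_2)=u_1\Big(\sqrt{\xi''(u_0)u_2+\varepsilon^2}-\varepsilon\Big). \tag{14}$$

Up to the smoothing of the square root, $R_t(m)/n$ is the value that the control would still collect if it started at time $t$ from the histogram of $m$. It does not involve the couplings.

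**Lemma 4.4.** *For some $L$ independent of $n$, the bonus (14) satisfies A4 and its part of A1. Moreover, $R_0(0)\ge(\mathcal E(\xi)-2\varepsilon)n$. For some $\delta>0$, A3 holds with probability tending to one.*

*Proof.* Since $\sigma$ is smooth with bounded derivatives, $u_{t,s}(x)$ has bounded derivatives of every order in $(t,x)$. It satisfies the backward equation $\partial_tu=-\frac12\sigma(t,x)^2u''$. We have

$$\partial_iR_t=\int_t^1\nabla F(\bar u_{t,s})\cdot u_{t,s}'(m_i)\,ds,\qquad \nabla^2R_t=-\mathrm{diag}\,\lambda+A',$$

where

$$\lambda_i=-\int_t^1\nabla F(\bar u_{t,s})\cdot u_{t,s}''(m_i)\,ds$$

is bounded and the entries of $A'$ are $O(1/n)$. The second derivative of $\partial_iR_t$ in a direction $v$ is at most $C(v_i^2+\|v\|^2)$ in absolute value. Together with the bounded time derivatives of $u$, these facts give A1.

Clearly $R_1=0$. By Jensen's inequality, $F(\bar u_{t,s})$ is at most $\sqrt{\xi''(1)}$ times the last component of $\bar u_{t,s}$. Since $\int_t^1E\sigma(s,Z_s)^2ds\le1-x^2$ when $Z_t=x$, A4 follows. Also,

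$$u_1\sqrt{\xi''(u_0)u_2}-\varepsilon u_1\le F\le u_1\sqrt{\xi''(u_0)u_2}.$$

The lower bound and $\int_0^1E\sigma(s,Z_s)\,ds\le1$ give the estimate on $R_0(0)$.

Finally, put $\sigma_i=\sigma(t,m_i)\le C(1-m_i^2)$. The backward equation gives

$$\frac{\partial_tR_t(m)}n=-F\big(q(m),\|\sigma\|_1,\|\sigma\|_2^2\big)+\frac1{2n}\sum_i\sigma_i^2\lambda_i.$$

If this is less than $-\varepsilon$, the upper bound on $F$ implies (12). Lemma 4.2 then gives A3, because $|A'|_F\le C$ and so $A'$ changes pos by $O(n^{-1/2})$. □

The main result follows from these lemmas and Theorem 1.

**Theorem 2.** *Let $H$ be the model (2) or the sign model. Let $\varepsilon_0>0$ and $1\le N_e<N$. There are a bonus of the form (14), determined by $\xi$ and $\varepsilon_0$, and constants $\beta,\eta,a_0>0$ with the following property. For each fixed $a\le a_0$, Algorithm 1 makes at most $N\lceil\beta n/a^2\rceil$ evaluations of $H$, and*

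$$P\big(H(\widehat X)\ge(\mathcal E(\xi)-\varepsilon_0)\,n\big)\to1\qquad\text{as }n\to\infty.$$

*Proof.* Use (14) with $\varepsilon=\varepsilon_0/7$, and take $L$ from Lemmas 4.1 and 4.4. Choose $\beta$ and $\eta$ with $4L\beta\le\varepsilon$ and $L\eta\le\varepsilon$. For some $\delta>0$, A1–A4 hold with probability tending to one. Theorem 1 applies to every sequence satisfying these assumptions, and hence uniformly over such sequences. Condition on $H$, and use $H(0)=0$ and $R_0(0)\ge(\mathcal E(\xi)-2\varepsilon)n$. □

For (2), the order $n$ of the budget is optimal. Orthonormalizing $k$ adaptive evaluations produces a standard normal vector $\zeta\in\Re^k$. Given these evaluations, each $H(x)$ has mean at most $|\zeta|\sqrt{n\xi(1)}$ and variance at most $n\xi(1)$. Any algorithm with $k=o(n)$ therefore returns a value that is $o(n)$ in probability.

## 5 EXTENSION TO SIMULATION OPTIMIZATION

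Hu and Hu (2009) handle simulation noise by allocating enough replications to make its effect vanish. In our setting, additive noise with standard deviation of order $\sqrt n$ requires no replication.

**Corollary 5.1.** *Suppose each evaluation returns $H(x)+\sqrt n\,\omega$, where the variables $\omega$ are independent of each other and of everything else, with a fixed common law of finite variance. Then Theorems 1 and 2 hold with one observation per candidate, with $a_0$ depending also on that variance.*

*Proof.* In Lemma 2.1, add $\omega$ to $Y$ and apply (4) conditionally on $\omega$. The quantities $\partial_iY$, $e$, $S$ and $\Upsilon$ do not change, and $\mathrm{Var}\,Y$ remains bounded. So the lemma still holds. Section 3 uses the selection rule only through that lemma and the fact that $\bar X_k$ averages $N_e$ of the candidates. □

## 6 EXAMPLES

In all three examples $\xi(q)=q^2/2$. For both the SK model and the sign model, $\max H/n$ converges to the Parisi constant (Talagrand 2006, Carmona and Hu 2006). Its numerical value is $P_*\approx0.7632$ (Crisanti and Rizzo 2002).

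**(1) A simple bonus.** Take

$$R_t(m)=n(1-t)(1-q(m))-\tfrac n3(1-t)^3.$$

The score is $H(x)-2(1-t)\,m\cdot x$, which rewards expected Hamming distance from the other candidates. This bonus clearly satisfies A4 and its part of A1.

To check A3, suppose that $\partial_tR_t<-\varepsilon n$. Then the fraction $f$ of coordinates with $1-m_i^2\ge\varepsilon/2$ is at least $(1-t)^2+\varepsilon/2$. Let $\sigma$ be the indicator of these coordinates and $\lambda_i=2(1-t)$. Since $2f^{3/2}-2(1-t)f\ge\varepsilon^2/4$, Lemma 4.2 applies. Thus A3 holds for every $\varepsilon>0$, and by Theorem 1 this elementary rule reaches any level below $2n/3$ when its parameters are suitably small.

**(2) A nearly optimal bonus.** Take $Z_t=E[\mathrm{sign}\,B_1\mid B_t]$, a martingale that Eldan and Naor (2019) used for rounding semidefinite programs. Then $E\sigma_t=\sqrt{2/\pi}$ and $EZ_t^2=(2/\pi)\arcsin t$, so $E\sigma_t^2=(2/\pi)(1-t^2)^{-1/2}$. Hence

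$$\mathcal E(\xi)\ge\frac2\pi\int_0^1(1-t^2)^{-1/4}dt=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}>0.7627.$$

Theorem 2 therefore guarantees $H(\widehat X)\ge0.7627n$, with no assumption on the overlap gap. This is more than 99.9% of the numerical value of the optimum.

**(3) Maximum cut.** Consider a graph on $n$ vertices in which each edge is present independently with probability $1/2$, and let $M$ be its number of edges. Put $J_{ij}=-1$ on edges and $J_{ij}=1$ otherwise. With $H$ the sign model,

$$\mathrm{cut}(x)=\frac M2-\frac18\Big(\big(\textstyle\sum_ix_i\big)^2-n\Big)+\frac{\sqrt n}4H(x).$$

One cut value gives $H(x)$ up to an additive constant, which does not affect the ranking.

The bonus (14) is even in each coordinate, and the law of $J$ is invariant under $J_{ij}\mapsto s_is_jJ_{ij}$ for $s\in\mathbb X$. So $\widehat X$ is uniformly distributed on $\mathbb X$, and $E(\sum_i\widehat X_i)^2=n$. By Example 2, with $O(n)$ cut evaluations and probability tending to one,

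$$\mathrm{cut}(\widehat X)\ge\frac M2+\frac{0.7627}4\,n^{3/2}.$$

The same identity shows that no cut exceeds $M/2+(P_*+o_P(1))\,n^{3/2}/4$.

## 7 CONCLUSIONS

The gradient interpretation of Hu and Hu can be turned into a guarantee of solution quality on rugged binary problems. With a suitable score bonus, a small gain and a fixed sample size, Bernoulli CE comes arbitrarily close to the message-passing threshold of every zero-field mixed $p$-spin glass of finite degree, using a linear number of evaluations. Under the no-overlap-gap condition, its output is therefore nearly globally optimal. Independent sampling is no obstacle, and the sampling noise is what drives the escape from unstable points.

The results are asymptotic in $n$, and the proof does not give practical constants. We leave open the value reached by CE without a bonus, and whether the threshold can be reached in the presence of an external field.
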